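# An Effective Sample Size for Checking Normality of the Random Effects in Generalized Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Normality of the random effects in a generalized linear mixed model (GLMM) is commonly checked by inspecting their predictions. We ask what any check can achieve when the design is arbitrary and the predictions need not be accurate. The effects being checked are independent scalars. Under the alternative, a fraction $\epsilon$ of them follow a normal location mixture, with bounded mixing distribution, whose moments first differ from the normal ones at order $r$. Let $M$ be the covariance matrix of the predicted effects in the linear mixed model with the same design. For even $r$, and for odd $r$ under a condition excluding cancellation, we show that $\Delta_r=\sum_{j,k}M_{jk}^r$ acts as a sample size.

For normal responses and every such design, a consistent test exists if and only if $\epsilon^2\Delta_r\to\infty$. When $\Delta_r\to\infty$, an additive statistic of the predicted effects is asymptotically most powerful against local alternatives. For Bernoulli and Poisson responses whose linear predictors have bounded means and variances, every test is powerless when $\epsilon^2\Delta_r\to0$. With known parameters, this boundary is attained in well replicated designs and in dense designs with small loadings. For $N\le q$ observations on $q$ bounded i.i.d. covariates with random coefficients, the threshold is $N\asymp q^{1-1/r}$.

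## 1 Introduction

GLMMs account for dependence through unobserved random effects, which are nearly always taken to be normal. Penalized quasi-likelihood (PQL; Breslow and Clayton, 1993) returns explicit predictions of these effects, and their histogram or quantile plot is the usual check of the assumption. The check matters. Non-normality can invalidate inference on the effects (Hui et al., 2021), and the limiting covariance of likelihood estimators involves their third and fourth moments (Gao et al., 2026).

Ning, Hui and Welsh (2024) justify this practice for independent clusters whose sizes outgrow the square root of their number. There the prediction gap, the difference between a predicted and a realised effect, vanishes, so the predictions inherit the distribution of the effects. Jiang (1998) has related results for linear mixed models (LMMs). When the gap does not vanish the practice is disputed, because predictions can look normal whatever the truth (Verbeke and Lesaffre, 1996; McCulloch and Neuhaus, 2011; Bedada and Negeri, 2026). This leaves two questions. For which designs can normality be checked at all? When the predictions fail to reveal a departure, could something else reveal it?

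Many diagnostics are available. They include weighted normal plots (Lange and Ryan, 1989), chi-squared tests (Jiang, 2001), Hermite expansions (Claeskens and Hart, 2009), and score-type statistics (Verbeke and Molenberghs, 2013; Cabral et al., 2025). Fourth moments of estimated effects are used in genetics (O'Connor et al., 2019). Mukherjee et al. (2023) and Fan et al. (2023) estimate the distribution of the coefficients in high-dimensional linear regression. We claim no novelty for moment or score statistics as such. What is new, to our knowledge, is a characterisation of the attainable power for general designs, with no independence between predictions and no requirement that they be accurate.

We prove four results, under the conditions of Section 2.

1. For normal, Bernoulli and Poisson responses, the Hellinger distance between the null and the alternative is at most a constant times $\epsilon\Delta_r^{1/2}$. The constant does not depend on the dimensions.
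2. For normal responses this order is exact, up to truncation at one. Consistent testing is possible precisely when $\epsilon^2\Delta_r\to\infty$.
3. For normal responses, we find the exact local power envelope whenever $\Delta_r\to\infty$. The empirical distribution of the PQL predictions, paired with their variances, attains it.
4. For Bernoulli and Poisson responses with known parameters, we find the exact envelope in well replicated designs and the detection boundary in dense designs.

The first result is also a central limit theorem for linear images of a vector with independent coordinates. For an $N$-dimensional image of $q$ coordinates, the entropic bound of Bubeck and Ganguly (2018) needs $N^2/q\to0$. For our class of distributions and dense random designs, Corollary 3 allows $N=o(q^{1-1/r})$, and this cannot be improved.

The proofs use higher-order Stein kernels (Goldstein and Reinert, 2005; Fathi, 2021), the likelihood derivatives of Bhattacharyya (1946), iterated Poincaré inequalities (Adamczak and Wolff, 2015) and Appell polynomials (Avram and Taqqu, 1987).

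Section 2 sets out the model. Section 3 bounds the power of all diagnostics, and Section 4 constructs optimal ones. Section 5 works through three designs and Section 6 concludes. Proofs are in the supplementary material.

## 2 Generalized Linear Mixed Models

Given the linear predictor
$$\eta=X\beta+Zb+Z_0b_0\in\mathbb R^N,$$
the responses $y_1,\dots,y_N$ are independent. Each is normal with mean $\eta_i$ and unit variance, Bernoulli with logit $\eta_i$, or Poisson with log mean $\eta_i$. The effects $b_1,\dots,b_q$ to be checked are i.i.d. with mean zero and variance one. Any further effects $b_0\sim N(0,I)$ are independent of $b$. Variance components are absorbed into $Z$ and $Z_0$, and no cluster structure is assumed.

Let $z_j$ be the $j$th column of $Z$, and put
$$\Gamma=[Z,Z_0],\qquad V=I+\Gamma\Gamma^\top,\qquad M=Z^\top V^{-1}Z,\qquad \Delta_s=\sum_{j,k}M_{jk}^s .$$
Then $0\le M\le I$ and $\Delta_s\ge0$. For given $\beta$, PQL maximises $\sum_i\ln f(y_i\mid\eta_i)-(\|b\|^2+\|b_0\|^2)/2$. With normal responses it gives $\hat b=Z^\top V^{-1}(y-X\beta)$, whose covariance matrix is $M$.

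Write $\Phi$ and $\phi$ for the standard normal distribution function and density. Let $P_\epsilon$ be the law of $y$ when the $b_j$ have distribution
$$F_\epsilon=(1-\epsilon)\Phi+\epsilon F,\qquad 0\le\epsilon\le1 .$$
Thus $\epsilon=0$ is the usual GLMM and $\epsilon=1$ is a fixed alternative. We use the following conditions.

**(C1)** $F=H*N(0,\tau^2)$, where $0<\tau<1$ and $H$ has compact support, mean zero and variance $1-\tau^2$. We write $r\ge3$ for the first order at which the moments of $F$ and $\Phi$ differ, and $\kappa\ne0$ for the difference.

**(C2)** For each Bernoulli or Poisson response, $|(X\beta)_i|+V_{ii}\le C_0$.

**(C3)** $\sum_jM_{jj}^r+\sum_{j,k}|M_{jk}|^{r+1}\le C_1\Delta_r$.

Condition (C1) includes the standardised finite normal mixtures with a common variance, as used by Verbeke and Lesaffre (1996). Condition (C2) bounds only the mean and variance of $\eta_i$, so the variance function need not be bounded above or below. Condition (C3) holds for every design when $r$ is even, with $C_1=2$. For odd $r$ it prevents cancellation, such as occurs when the columns of $Z$ come in pairs of opposite sign.

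Let $\mathrm{He}_s$ be the monic Hermite polynomials. By (C1), the function $h=dF/d\Phi-1$ and all its derivatives are bounded. Write
$$h=\sum_{s\ge r}c_s\frac{\mathrm{He}_s}{\sqrt{s!}},\qquad \mathcal I=\sum_{s\ge r}c_s^2\Delta_s .$$
Since $c_r=\kappa/\sqrt{r!}$, Condition (C3) gives $\mathcal I\asymp\Delta_r$.

Constants $c,C$ depend only on $F$ and on the constants in the stated conditions. Limits are taken along sequences of designs, with $F$ fixed and $\epsilon$ allowed to vary. A sequence of tests is *consistent* if both error probabilities tend to zero.

## 3 Limits on Any Diagnostic

### 3.1 Main Result for General Designs

Let $d_H$ denote the $L^2$ distance between square roots of densities.

**Theorem 1.** *Assume (C1) and (C2). For every design and every $\epsilon\in[0,1]$,*
$$d_H(P_\epsilon,P_0)\le C\epsilon\Big(\Delta_r+\sum_jM_{jj}^r\Big)^{1/2}.$$

Under (C3) the bound is $C\epsilon\Delta_r^{1/2}$. If this tends to zero, the power of every test differs from its size by $o(1)$, even when all parameters are known. If the effects were observed directly, we would have $M=I$ and $\Delta_r=q$. This is the sense in which $\Delta_r$ is a sample size.

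### 3.2 Prediction Gap

The bound extends to prediction. Let $\omega=(b^\top,b_0^\top)^\top$, and let the target be $\ell^\top\omega$ with $\ell\ne0$. Put $\Sigma=(I+\Gamma^\top\Gamma)^{-1}$ and $\rho_j=(\Sigma\ell)_j/(\ell^\top\Sigma\ell)^{1/2}$. Up to sign, $\rho_j$ is the correlation between $b_j$ and the prediction gap in the LMM.

**Corollary 1.** *Assume (C1) and (C2). The total variation distance between the joint laws of $(y,\ell^\top\omega)$ under $F_\epsilon$ and under $\Phi$ is at most*
$$C\epsilon\Big\{\Big(\sum_{j,k}|M_{jk}|^r\Big)^{1/2}+\sum_{j\le q}|\rho_j|^r\Big\}.$$

Since $\sum_j\rho_j^2\le1$, the second term vanishes if $\max_j|\rho_j|\to0$. In that case, for even $r$, a departure with $\epsilon^2\Delta_r\to0$ is harmless as well as undetectable. Every predictor keeps its normal-theory gap distribution, and every interval keeps its unconditional coverage.

## 4 Optimal Diagnostics

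### 4.1 Normal Responses

Define the Hermite moment of the predicted effects by
$$S_r=\sum_jM_{jj}^{r/2}\,\mathrm{He}_r\big(\hat b_j/M_{jj}^{1/2}\big),$$
omitting terms with $M_{jj}=0$. For example, $S_4=\sum_j(\hat b_j^4-6M_{jj}\hat b_j^2+3M_{jj}^2)$.

**Theorem 2.** *Let the responses be normal.*

*(a) Let the $b_j$ have any distribution whose first $r-1$ moments are standard normal, whose $r$th moment differs from the normal one by $\kappa'$, and whose $2r$th moment is finite. Then $ES_r=\kappa'\Delta_r$ and $\mathrm{Var}(S_r)\le C'\Delta_r$, where $C'$ depends only on $r$ and a bound on the $2r$th moment.*

*(b) Under (C1) and (C3), $d_H(P_\epsilon,P_0)\asymp\min(1,\epsilon\Delta_r^{1/2})$ uniformly over designs and $\epsilon$.*

*(c) Under (C1) and (C3), a consistent test of $P_0$ against $P_\epsilon$ exists if and only if $\epsilon^2\Delta_r\to\infty$. When one exists, it can be based on $|S_r|$.*

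So whenever any diagnostic detects the departure consistently, a moment of the predictions does too. For the exact power we use the score statistic
$$S=\sum_jE_0\{h(b_j)\mid y\}.$$
With normal responses, $S=\sum_jh_j(\hat b_j)$, where $h_j(x)=Eh\{x+(1-M_{jj})^{1/2}\zeta\}$ and $\zeta\sim N(0,1)$.

**Theorem 3.** *Let the responses be normal, and assume (C1), (C3), $\mathcal I\to\infty$ and $\epsilon\mathcal I^{1/2}\to u\in[0,\infty)$.*

*(a) Under $P_\epsilon$, $\mathcal I^{-1/2}S\overset{D}{\to}N(u,1)$.*

*(b) Every sequence of tests with asymptotic level $\alpha\in(0,1)$ has power at most $\Phi\{\Phi^{-1}(\alpha)+u\}+o(1)$.*

*Hence rejecting for large $S$ is asymptotically most powerful.*

For each $F$, the statistic $S$ depends on the data only through the empirical distribution of the pairs $(\hat b_j,M_{jj})$. That distribution therefore loses no local power, however strongly the predictions are shrunk or correlated. Their correlation enters only through the variance $\mathcal I$.

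The parameters may also be estimated. Consider a fitted normal model $(\hat\beta,\hat Z,\hat V)$ with $\hat Z=\hat\lambda Z$ and $\hat V\ge\hat Z\hat Z^\top$. Call it *regular* if the following hold under $P_0$:

- $\hat\lambda\to1$ in probability;
- the Kullback–Leibler divergence $\mathrm{KL}\{N(X\beta,V)\,\|\,N(X\hat\beta,\hat V)\}$ is $O_p(1)$;
- with probability arbitrarily close to one, the fit lies in a non-random set of bounded size.

The second requirement says that the fit converges at the parametric rate. The third is Le Cam's device of rounding to a grid at that rate.

**Corollary 2.** *Theorem 3(a) remains true when $S$ and $\mathcal I$ are computed from a regular fit.*

### 4.2 Binary Responses: A Counterexample

For discrete responses, Theorem 1 has no converse without a further condition. Take Bernoulli responses with $\eta=b$ and symmetric $F$. Then $\Delta_r=2^{-r}q$, yet the responses are fair coin tosses for every $\epsilon$. The obstacle is that each effect is seen through a single bit. The next two results treat designs in which effects are shared by many observations.

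### 4.3 Well Replicated Designs

Let $M^\infty=Z^\top(\Gamma\Gamma^\top)^{+}Z$, where $+$ denotes the Moore–Penrose inverse. This is the value $M$ would take if $\eta$ were observed without error. Define $\Delta_s^\infty$ and $\mathcal I^\infty$ from $M^\infty$.

**Theorem 4.** *Assume (C1) and (C2), and let $M^\infty$ satisfy (C3). Suppose that $\mathcal I\to\infty$, $\mathcal I/\mathcal I^\infty\to1$ and $\epsilon\mathcal I^{1/2}\to u\in[0,\infty)$. Then both conclusions of Theorem 3 hold for Bernoulli and Poisson responses, with $S$ computed at the true parameters.*

Given the other assumptions, $\mathcal I/\mathcal I^\infty\to1$ holds if the smallest positive eigenvalue of $\Gamma\Gamma^\top$ diverges, however slowly. This extends growing cluster sizes to general designs. Alternatively, suppose that $q\to\infty$ and $\mathrm{tr}(I-M)=o(q)$. Then all the conditions on $M^\infty$ and $\mathcal I$ hold, and $\mathcal I\sim q\int h^2d\Phi$, the information in the effects themselves.

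### 4.4 Dense Designs

Put $\tilde y_i=1\{y_i\ge1\}$. For $J\subseteq\{1,\dots,N\}$, define the multilinear Appell polynomials recursively by $\mathcal A_\emptyset=1$ and
$$\prod_{i\in J}\tilde y_i=\sum_{J'\subseteq J}\mathcal A_{J'}(\tilde y)\,E_0\prod_{i\in J\setminus J'}\tilde y_i .$$
The analogue of $S_r$ is
$$U=\sum_{|J|=r}T_J\,\mathcal A_J(\tilde y),\qquad T_J=\sum_j\prod_{i\in J}z_{ij}.$$

**Theorem 5.** *Let the responses be Bernoulli or Poisson, with known parameters. Assume (C1), (C2), $\|\Gamma\|_{\rm op}=O(1)$ and $\epsilon^2\sum_{i,j}z_{ij}^4=O(1)$. If $\epsilon^2\Delta_r\to\infty$, then a test based on $|U|$ is consistent.*

Here neither the effects nor the linear predictors need be consistently predictable.

## 5 Examples

**Independent clusters.** Take $m$ random intercepts with fixed variance $\sigma^2$ and cluster sizes $n_j$. Then
$$\Delta_r=\sum_{j=1}^m\Big(\frac{n_j\sigma^2}{1+n_j\sigma^2}\Big)^r,$$
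and (C3) holds for every $r$. For normal responses, Theorems 2 and 3 cover all cluster sizes.

For discrete responses, Theorem 4 applies when $m$ and $\min_jn_j$ diverge, at any relative rate. We may then replace $S$ by $\sum_j\{h(\hat b_j)-E_0h(\hat b_j)\}$, using PQL predictions at the true $\beta$. The reason is that the differences $h(\hat b_j)-h(b_j)$ are independent with vanishing variances.

**Two crossed factors.** Let $b$ and $b_0$ be row and column effects, with variance components $\sigma^2$ and $\sigma_0^2$. Observe an arbitrary set of cells once each. For normal responses and even $r$, Theorems 2 and 3 apply whatever the pattern.

If row $j$ has $n_j$ observations, predicting by the row mean shows that $1-M_{jj}\le(1+\sigma_0^2)/(n_j\sigma^2)$. So Theorem 4 applies when $q\to\infty$ and the average of $(1+n_j)^{-1}$ tends to zero. No condition on the columns or on connectivity is needed.

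**Many random coefficients.** Designs of the following kind are used for genetic marker data.

**Corollary 3.** *Let $z_{ij}=\sigma q^{-1/2}\xi_{ij}$, where the $\xi_{ij}$ are i.i.d. from a fixed bounded distribution with mean zero and variance one. Let $Z_0=0$, $N\le q$, $q\to\infty$ and $\max_i|(X\beta)_i|=O(1)$, with all parameters known, and assume (C1). For normal, Bernoulli or Poisson responses, the following hold in probability over the design.*

*(a) If $N/q^{1-1/r}\to0$, then $d_H(P_1,P_0)\to0$.*

*(b) If $N/q^{1-1/r}\to\infty$, then a consistent test of $P_0$ against $P_1$ exists.*

The threshold is $q^{2/3}$ for skewed effects, and $q^{3/4}$ for unskewed effects with non-normal kurtosis. It lies well inside the range $N=o(q)$, where every $M_{jj}$ tends to zero.

## 6 Discussion

Checking a random effects distribution does not require a vanishing prediction gap. What matters is $\Delta_r$, which can be computed from the design and the variance components. For normal responses the predicted effects carry all the local information about shape, so a better diagnostic cannot make up for their lack of power.

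The theory is less complete for Bernoulli and Poisson responses. The bound on power holds for all designs satisfying (C2), but we prove attainability only in the regimes of Theorems 4 and 5, and only with known parameters. Section 4.2 shows that some restriction is necessary, although we do not know the weakest one. Apart from Theorem 2(a), the alternatives are those in (C1). Heavy tails, and dependence among standardised random slopes, are not treated. We report no simulations.

# Supplementary Material

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_p$ for the $L^p$ norm of a random quantity. If $M$ is the Gram matrix of vectors $v_j$, then $\Delta_s=\|\sum_jv_j^{\otimes s}\|^2$. The entrywise power $M^{\circ s}$ is a principal submatrix of $M^{\otimes s}$. Hence $\Delta_s$ is increasing in the positive semidefinite order, and $\|M^{\circ s}\|_{\rm op}\le\|M\|_{\rm op}^s$.

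We use the following standard inequalities. In the first three, $f$ is a smooth function of a standard normal vector.

- *Poincaré:* $\mathrm{Var}(f)\le E\|\nabla f\|^2$, and $\|f-Ef\|_p\le C\sqrt p\,\|\nabla f\|_p$ for $p\ge2$.
- *Hypercontractivity:* $\|f\|_4\le3^{s/2}\|f\|_2$ for a polynomial of degree $s$.
- *Second-order Poincaré* (Chatterjee, 2009): the total variation distance from $f$ to the normal law with the same mean and variance is at most $2\sqrt5\,\|\nabla f\|_4\sup\|\nabla^2f\|_{\rm op}/\mathrm{Var}(f)$.
- *Brascamp and Lieb (1976):* under a density $e^{-Q}$ with $\nabla^2Q>0$, $\mathrm{Var}(f)\le E\{\nabla f^\top(\nabla^2Q)^{-1}\nabla f\}$.

Throughout, $P_t$ is generated as follows. Each index $j$ joins a random set $A$ independently with probability $t$. Draw $\theta_j$ from $H$ if $j\in A$, and from $H_0=N(0,1-\tau^2)$ otherwise. Set $b_j=\theta_j+\tau g_j$ with independent standard normal $g_j$. For bounded $\psi=\psi(y)$, the mean $E_t\psi$ is a polynomial in $t$, and
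$$\frac{d}{dt}E_t\psi=\sum_j\{E_t(\psi\mid j\in A)-E_t(\psi\mid j\notin A)\}.\tag{S1}$$

## S1 Proofs for Section 3

### S1.1 A Bound on Derivatives

Let $G(\theta;d)$ be the conditional mean of $\psi$ given $\theta$ when $d\in\mathbb R^N$ is added to the linear predictor. Write $\nabla^sG$ for its $s$th derivative in $d$ at zero. For a tensor $T$ of order $s$, put $\|T\|_V=\|(V^{-1/2})^{\otimes s}T\|$.

**Lemma 1.** *Assume (C1) and (C2). Let $T_1,\dots,T_q$ be non-random symmetric tensors of order $s\ge1$, and let $w_j=w(1\{j\in A\},\theta_j)$ with $w$ bounded. Then*
$$\Big|E_t\Big\langle\sum_jw_jT_j,\nabla^sG\Big\rangle\Big|\le C_s\,\mathrm{sd}_t(\psi)\,\|w_1\|_4\Big(\Big\|\sum_jT_j\Big\|_V^2+\sum_j\|T_j\|_V^2\Big)^{1/2}.$$

*Proof.* We may assume $E_t\psi=0$. Stack the $g_j$ and $b_0$ into a vector $g$, so that $\eta=X\beta+Z\theta+\Gamma_\tau g$ with $\Gamma_\tau=[\tau Z,Z_0]$. Let $V_\tau=I+\Gamma_\tau\Gamma_\tau^\top\ge\tau^2V$, and define
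$$Ld=(a,e)=(\Gamma_\tau^\top V_\tau^{-1}d,\;V_\tau^{-1}d).$$
Then $d=\Gamma_\tau a+e$, and $\|Ld\|^2=d^\top V_\tau^{-1}d\le\tau^{-2}d^\top V^{-1}d$. Absorbing $a$ into $g$ gives
$$G(\theta;d)=E\Big[\psi\,\exp(a^\top g-\|a\|^2/2)\prod_i\frac{f(y_i\mid\eta_i+e_i)}{f(y_i\mid\eta_i)}\,\Big|\,\theta\Big].$$

For a multi-index $\alpha$, let $B_\alpha=\prod_i\partial_{\eta_i}^{\alpha_i}f(y_i\mid\eta_i)/f(y_i\mid\eta_i)$. Differentiation gives $\langle T,\nabla^sG\rangle=E\{\psi\sum_{|\alpha|\le s}p_{T,\alpha}(g)B_\alpha\mid\theta\}$, where
$$p_{T,\alpha}(g)=\sum_{|\gamma|=s-|\alpha|}\frac{s!}{\gamma!\,\alpha!}(L^{\otimes s}T)_{\gamma,\alpha}\,\mathrm{He}_\gamma(g).$$
By orthogonality of the Hermite polynomials,
$$\sum_\alpha\|p_{T,\alpha}\|_2^2\le C_s\|T\|_V^2.\tag{S2}$$

Given $(A,\theta,g)$, the non-trivial factors of $B_\alpha$ are independent with mean zero. So terms whose multi-indices have different supports are orthogonal. At most $2^s$ multi-indices share a support.

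The conditional second moment of a factor is bounded for normal and Bernoulli responses. For Poisson responses it is bounded by a polynomial in $e^{\eta_i}$. By (C1) and (C2), the latter $\eta_i$ are uniformly sub-Gaussian with bounded means. Hence $\|E(B_\alpha^2\mid\eta)\|_2\le C_s$.

Put $p_\alpha=\sum_jw_jp_{T_j,\alpha}$. Orthogonality and the Cauchy–Schwarz inequality give
$$E\Big(\sum_\alpha p_\alpha B_\alpha\Big)^2\le C_s\sum_\alpha\|p_\alpha\|_4^2.$$
The $w_j$ are i.i.d. and independent of $g$. Separate their mean, and expand the fourth moment of the centred sum given $g$. This yields
$$\|p_\alpha\|_4^2\le C\|w_1\|_4^2\Big(\Big\|\sum_jp_{T_j,\alpha}\Big\|_4^2+\sum_j\|p_{T_j,\alpha}\|_4^2\Big).$$
Hypercontractivity replaces the $L^4$ norms of the polynomials by $L^2$ norms. Sum over $\alpha$ using (S2), and apply Cauchy–Schwarz to $E(\psi\sum_\alpha p_\alpha B_\alpha)$. ∎

### S1.2 Proof of Theorem 1

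The moments of $H$ and $H_0$ agree up to order $r-1$. For smooth $\chi$ with bounded derivatives, Taylor's formula therefore gives
$$\int\chi\,d(H-H_0)=\int\chi^{(r)}(x)K(x)\,dx,\qquad K(x)=\int\frac{(\theta-x)_+^{r-1}}{(r-1)!}\,d(H-H_0)(\theta),\tag{S3}$$
and $\int K=\kappa/r!$.

Let $\phi_0$ be the density of $H_0$. For large positive $x$ only $H_0$ contributes to $K$, and $\phi_0(x+v)\le\phi_0(x)e^{-v^2/2}$ for $v\ge0$. For large negative $x$, the matching moments allow us to integrate over $\theta<x$ instead. Since $K$ is locally bounded, $|K|\le C\phi_0$ everywhere.

Apply (S3) to each term of (S1). A derivative in $\theta_j$ is a derivative in $d$ along $z_j$, so for $t<1$,
$$\frac d{dt}E_t\psi=E_t\Big\langle\sum_jw_jz_j^{\otimes r},\nabla^rG\Big\rangle,\qquad w_j=\frac{1\{j\notin A\}K(\theta_j)}{(1-t)\phi_0(\theta_j)}.$$
Here $\|w_1\|_4\le C(1-t)^{-3/4}$. Lemma 1 gives
$$\Big|\frac d{dt}E_t\psi\Big|\le C(1-t)^{-3/4}\Big(\Delta_r+\sum_jM_{jj}^r\Big)^{1/2}\mathrm{sd}_t(\psi).\tag{S4}$$

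As $\psi$ is arbitrary, the coefficient of $\mathrm{sd}_t(\psi)$ bounds the square root of the Fisher information of $(P_t)$. The distance $d_H(P_\epsilon,P_0)$ is at most half the integral of that square root over $[0,\epsilon]$. Finally, $\int_0^\epsilon(1-t)^{-3/4}dt\le4\epsilon$. ∎

### S1.3 Proof of Corollary 1

Append a normal response with mean $\lambda\ell^\top\omega$. This does not affect (C2). The matrix $I-M$ is the leading block of $\Sigma$, so the Sherman–Morrison formula shows that $M$ becomes $M+a_\lambda\rho\rho^\top$ with $0\le a_\lambda\le1$.

Theorem 1 now gives the stated bound for the pair $(y,\ell^\top\omega+\zeta/\lambda)$, where $\zeta\sim N(0,1)$, uniformly in $\lambda$. Let $\lambda\to\infty$, and use lower semicontinuity of total variation under weak convergence. ∎

## S2 Proofs for Normal Responses

Put $Y=V^{-1/2}(y-X\beta)$ and $v_j=V^{-1/2}z_j$. Then $\hat b_j=\langle v_j,Y\rangle$, and
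$$Y=\sum_jb_jv_j+\Big(I-\sum_jv_jv_j^\top\Big)^{1/2}g',\qquad\sum_jv_jv_j^\top\le I,\tag{S5}$$
with $g'$ standard normal and independent of $b$. Lemma 2 and the proof of Theorem 3 use only (S5).

Under $P_0$, the degree $s$ Hermite component of $S=\sum_jh_j(\langle v_j,Y\rangle)$ is $c_sS_s/\sqrt{s!}$, which has variance $c_s^2\Delta_s$. Also $\nabla^lS=\sum_jh_j^{(l)}(\hat b_j)v_j^{\otimes l}$. Hence, for any design,
$$E_0S^2=\mathcal I,\qquad E_0\|\nabla^lS\|^2\le\sum_ss^lc_s^2\Delta_s,\qquad\|\nabla^2S\|_{\rm op}\le\|h''\|_\infty.\tag{S6}$$
Smoothness of $h$ gives $\sum_ss^lc_s^2<\infty$. Under (C3), the middle bound is therefore at most $C_l\Delta_r$. Let $r'$ denote the even member of $\{r,r+1\}$.

### S2.1 A Conditional Score

Define $R_t=(1-t)^{-1}\sum_{j\notin A}E_t\{h(b_j)\mid Y,A,\theta_A\}$, where $\theta_A=(\theta_k)_{k\in A}$.

**Lemma 2.** *Assume (C1) and (C3), and let $t<1$.*

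*(a) $dE_t\psi/dt=E_t(\psi R_t)$ for bounded $\psi$.*

*(b) $\|R_t\|_p\le Cp(1+\Delta_r^{1/2})/(1-t)$ for $p\ge2$.*

*(c) $E_tR_t^2\le\{1+o(1)\}\mathcal I$ as $t\to0$, uniformly over designs.*

*Proof.* The $j$th term of (S1) equals $E_t\{\psi h(b_j)\mid j\notin A\}$. This proves (a).

Given $(A,\theta_A)$, the vector $Y$ is normal with precision matrix
$$B=\Big\{I-(1-\tau^2)\sum_{k\in A}v_kv_k^\top\Big\}^{-1}.$$
It satisfies $I\le B\le\tau^{-2}I$ and $B-I\le\tau^{-2}\sum_{k\in A}v_kv_k^\top$. After standardising $Y$, we obtain the null model (S5) with vectors $B^{1/2}v_j$, $j\notin A$. In that model, $(1-t)R_t$ is the statistic $S$.

Write $\Delta_s^A$ for the values of $\Delta_s$ in that model. Its Gram matrix has entries of modulus at most one, so
$$\Delta_s^A\le\Delta_{r'}^A\le\tau^{-2r'}\Delta_{r'}\le C\Delta_r\qquad(s\ge r').\tag{S7}$$

For (b), note that $(\Delta_r^A)^{1/2}\le\tau^{-r}\|\sum_{j\notin A}v_j^{\otimes r}\|$. The last norm has second moment at most $\Delta_r+\sum_jM_{jj}^r$. It changes by at most $M_{jj}^{r/2}$ when $j$ enters or leaves $A$. By the bounded differences inequality and (C3), its $L^p$ norm is at most $C(p\Delta_r)^{1/2}$.

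Now apply (S6) conditionally. The norm of the gradient of $(1-t)R_t$ is $C$-Lipschitz, and its conditional mean is at most $C(\Delta_r^A+\Delta_r)^{1/2}$. Its $L^p$ norm is thus at most $C\sqrt p\,(1+\Delta_r^{1/2})$. The $L^p$ Poincaré inequality gives (b).

For (c), fix $s\ge r$ and put $T=\sum_jv_j^{\otimes s}$ and $T^A=\sum_{j\in A}v_j^{\otimes s}$. Telescope $B^{\otimes s}-I$, and use $B\le\tau^{-2}I$ and $E_t(B-I)\le\tau^{-2}tI$. This gives
$$E_t\langle T,B^{\otimes s}T\rangle\le(1+C_st)\Delta_s.$$
Moreover,
$$E_t\langle T^A,B^{\otimes s}T^A\rangle\le\tau^{-2s}\Big(t^2\Delta_s+t\sum_jM_{jj}^s\Big)\le C_st\Delta_r.$$
Since $\Delta_s^A=\langle T-T^A,B^{\otimes s}(T-T^A)\rangle$, we get $E_t\Delta_s^A\le\Delta_s+C_st^{1/2}\Delta_r$.

Finally, $E_tR_t^2=(1-t)^{-2}\sum_sc_s^2E_t\Delta_s^A$. By (S7), the terms with $s>s_0$ contribute at most $C\Delta_r\sum_{s>s_0}c_s^2$. Let $t\to0$ and then $s_0\to\infty$. ∎

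### S2.2 Proof of Theorem 2

*Part (a).* Expand $S_r=\sum_{|\alpha|=r}d_\alpha\mathrm{He}_\alpha(b,g')$. Its variance under normality is $\sum_\alpha\alpha!\,d_\alpha^2=r!\Delta_r$. The coefficient of $\mathrm{He}_r(b_k)$ is $\sum_jM_{jk}^r$, and $E\,\mathrm{He}_r(b_k)=\kappa'$. Every other term is a product of independent factors with mean zero. Thus $ES_r=\kappa'\Delta_r$.

After centring the terms $\mathrm{He}_r(b_k)$, terms with different supports are orthogonal, and at most $2^r$ share a support. Hence $\mathrm{Var}(S_r)\le C\sum_\alpha d_\alpha^2\le C'\Delta_r$.

*Part (b).* The upper bound follows from Theorem 1. For the lower bound, Cauchy–Schwarz gives
$$(E_\epsilon S_r-E_0S_r)^2\le2d_H^2(P_\epsilon,P_0)\,(E_\epsilon S_r^2+E_0S_r^2).$$
Apply part (a) with $\kappa'=\epsilon\kappa$.

*Part (c).* Sufficiency follows from (a) and Chebyshev's inequality. For necessity, pass to a subsequence on which $\epsilon^2\Delta_r$ is bounded. Let $\pi(t)=E_t\psi$ be the power of a test with $\pi(0)\to0$. Lemma 2 and Hölder's inequality with $p=\ln(e^2/\pi)$ give
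$$|\pi'(t)|\le\frac{C(1+\Delta_r^{1/2})}{1-t}\,\pi(t)\ln\frac{e^2}{\pi(t)}.$$

Fix $t_0\in(1/2,1)$. The function $\ln\ln(e^2/\pi)$ changes by a bounded amount on $[0,\min(\epsilon,t_0)]$, so $\pi\{\min(\epsilon,t_0)\}\to0$. When $\epsilon>t_0$, the quantity $\Delta_r$ is bounded, and (S4) gives $|\pi(\epsilon)-\pi(t_0)|\le C(1-t_0)^{1/4}$. Letting $t_0\to1$ shows that $\pi(\epsilon)\to0$. So no test is consistent. ∎

### S2.3 Proof of Theorem 3

All estimates below are uniform in $0\le t\le\epsilon$. Note that $\epsilon\to0$ and $t^2\Delta_r=O(1)$.

*Step 1: the null limit.* By (S6), $\|\nabla S\|$ is $C$-Lipschitz with second moment $O(\mathcal I)$. So $\|\nabla S\|_4=O(\mathcal I^{1/2})$. The second-order Poincaré inequality gives $\mathcal I^{-1/2}S\overset D\to N(0,1)$ under $P_0$.

*Step 2: the mean.* At $t=0$, Lemma 2(a) gives $dE_tS/dt=\mathcal I$. The second derivative of $E_th_j(\hat b_j)$ is a sum over pairs $k\ne l$. In each term, $b_k$ and $b_l$ are integrated against $F-\Phi$.

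Taylor's formula gives $|\int\chi\,d(F-\Phi)|\le C\|\chi^{(r)}\|_\infty$, and $\partial\hat b_j/\partial b_k=M_{jk}$. Therefore
$$\Big|\frac{d^2}{dt^2}E_tS\Big|\le C\sum_j\Big(\sum_k|M_{jk}|^r\Big)^2\le C\sum_{j,k}|M_{jk}|^{2r-2}\le C\Delta_r.$$
Here we used $\sum_kM_{jk}^2\le1$, the inequality $2r-2\ge r+1$, and (C3). Thus
$$\frac d{dt}E_tS=\{1+O(t)\}\mathcal I,\qquad E_tS=t\mathcal I+O(1).\tag{S8}$$

*Step 3: a coupling.* Let $Q=F_t^{-1}\circ\Phi$. The density of $F_t$ is $(1+th)\phi$. So both $\Phi(x)/\Phi\{Q(x)\}$ and $\{1-\Phi(x)\}/[1-\Phi\{Q(x)\}]$ equal $1+O(t)$, uniformly in $x$. The function $\phi\circ\Phi^{-1}$ is concave and vanishes at 0 and 1, so $\phi(x)/\phi\{Q(x)\}$ lies between these two ratios. It follows that $\|Q'-1\|_\infty\le Ct$.

Let $\zeta_j$ be independent standard normal variables. Construct $Y_t$ and $Y_0$ from (S5) with $b_j=Q(\zeta_j)$ and $b_j=\zeta_j$ respectively, using the same $g'$. Their Jacobians with respect to $(\zeta,g')$ satisfy $\|J_0\|_{\rm op}=1$ and $\|J_t-J_0\|_{\rm op}\le Ct$. The variables $Q(\zeta_k)-\zeta_k$ are centred, with variance at most $Ct^2$ by the Poincaré inequality. Hence
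$$E\langle v_j,Y_t-Y_0\rangle^2\le Ct^2.\tag{S9}$$

*Step 4: the fluctuations.* Put $D_l=\nabla^lS(Y_t)-\nabla^lS(Y_0)$. We first bound $ED_l$ for $l\ge1$. Write $ED_l=\sum_jm_jv_j^{\otimes l}$, where $m_j=(E_t-E_0)h_j^{(l)}(\hat b_j)$.

For a unit vector $a$, the function $\sum_ja_jh_j^{(l)}(\hat b_j)$ is $C_l$-Lipschitz in $Y$. By Step 3, its standard deviation is bounded along the path. Lemma 2 then shows that its mean moves by at most $C_lt\Delta_r^{1/2}$. Since $\|M^{\circ l}\|_{\rm op}\le1$,
$$\|ED_l\|\le\|m\|\le C_lt\Delta_r^{1/2}.$$

The derivative of $D_l$ with respect to $(\zeta,g')$ is $D_{l+1}J_t+\nabla^{l+1}S(Y_0)(J_t-J_0)$. Let $e_0=\mathrm{Var}(D_0)$, and $e_l=E\|D_l\|^2$ for $l\ge1$. The Poincaré inequality and (S6) give
$$e_l\le Ce_{l+1}+Ct^2\Delta_r\qquad(0\le l\le r).$$
At the last level, (S9) and (C3) give $e_{r+1}\le Ct^2\sum_{j,k}|M_{jk}|^{r+1}\le Ct^2\Delta_r$. Hence $e_0=O(1)$.

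Together with Step 1, this shows that $\bar S=\mathcal I^{-1/2}(S-E_tS)$ is asymptotically standard normal under $P_t$, with variance tending to one. Part (a) now follows from (S8).

*Step 5: the envelope.* By Lemma 2 and (S8),
$$E_t(\mathcal I^{-1/2}R_t-\bar S)^2=\frac{E_tR_t^2}{\mathcal I}-\frac2{\mathcal I}\frac d{dt}E_tS+E_t\bar S^2=o(1).$$
Let $\psi$ be a test, and fix $\delta\in(0,1/2)$. Put $\psi_\delta=\delta+(1-2\delta)\psi$ and $\pi(t)=E_t\psi_\delta$. With $x=-\Phi^{-1}\{\pi(t)\}$,
$$\mathcal I^{-1/2}\pi'(t)=E_t(\psi_\delta\bar S)+o(1)\le E_t(\bar S-x)_++x\pi(t)+o(1)=\phi(x)+o(1).$$
Since $x$ stays bounded, $d\Phi^{-1}\{\pi(t)\}/dt\le\{1+o(1)\}\mathcal I^{1/2}$. Integrate over $[0,\epsilon]$ and let $\delta\to0$ to obtain (b). Letting $\alpha\to0$ also shows that $P_\epsilon$ is contiguous to $P_0$. ∎

### S2.4 Proof of Corollary 2

By contiguity we may work under $P_0$. By the rounding requirement we may treat a non-random fit $(\beta',\lambda Z,V')$ with $\lambda\to1$ and bounded divergence. Primes denote quantities computed from this fit.

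Bounded divergence has three consequences:

- the matrix $\Omega=V^{1/2}V'^{-1}V^{1/2}$ satisfies $\|\Omega-I\|=O(1)$;
- $\|V'^{-1/2}X(\beta-\beta')\|=O(1)$;
- $P_0$ is contiguous to the fitted law.

In particular $M'\le CM$. Since also $M'\le I$, the argument for (S7) gives $\Delta'_s\le C\Delta_r$ for all $s\ge r$.

Replace the loadings in both statistics by $\min(1,\lambda)Z$, keeping $V$ and $V'$. In each model this multiplies the degree $s$ component by $\varrho^s$, where $\varrho\le1$ and $\varrho\to1$. The statistics change by $o_p(\mathcal I^{1/2})$ and their variances by $o(\mathcal I)$. We may therefore assume that the loadings agree.

Now $\|M'-M\|=O(1)$, so Cauchy–Schwarz gives
$$|\Delta'_s-\Delta_s|\le Cs(\Delta_{2s-2}+\Delta'_{2s-2})^{1/2}\le Cs\Delta_r^{1/2}.$$
Hence $\mathcal I'/\mathcal I\to1$.

Next, $\hat b'-\hat b=\Lambda Y+d$ with $\|\Lambda\|+\|d\|=O(1)$. Also $a_j:=M'_{jj}-M_{jj}=(\Lambda v_j)_j$ satisfies $\|a\|=O(1)$. The derivative of $h_j$ in $M_{jj}$ is $-h_j''/2$, so Taylor's formula gives
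$$S'-S=\langle k,Y\rangle+\sum_jd_jh_j'(\hat b_j)-\frac12\sum_ja_jh_j''(\hat b_j)+O_p(1),\qquad k=\Lambda^\top\big(h_j'(\hat b_j)\big)_{j\le q}.$$
The two sums are $C$-Lipschitz in $Y$. They have mean zero because $h$ has no Hermite terms of degree one or two. So they are $O_p(1)$.

Likewise $E_0k=0$, $\|\nabla k\|=O(1)$, and $\operatorname{div}k=\sum_ja_jh_j''(\hat b_j)=O_p(1)$. Gaussian integration by parts and the Poincaré inequality give
$$E_0(\langle k,Y\rangle-\operatorname{div}k)^2\le E_0\|k\|^2+E_0\|\nabla k\|^2=O(1).$$
Thus $S'-S=O_p(1)$, which is negligible relative to $\mathcal I^{1/2}$. ∎

## S3 Proofs for Bernoulli and Poisson Responses

### S3.1 Proof of Theorem 4

Let $\Pi$ be the orthogonal projection onto the row space of $\Gamma$. Observing $\eta$ is equivalent to observing $\Pi\omega$, which is a model of the form (S5) with Gram matrix $M^\infty$. Theorem 3 applies to it, with statistic $S^\infty=E_0\{\sum_jh(b_j)\mid\eta\}$.

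The law of $y$ given $\eta$ does not depend on $\epsilon$. So the power bound holds for tests based on $y$, and the joint laws of $(\eta,y)$ are contiguous. Since $S=E_0(S^\infty\mid y)$, it remains to show that
$$E_0\mathrm{Var}(S^\infty\mid y)=o(\mathcal I).\tag{S10}$$

Let $p$ be the part of $S^\infty$ of Hermite degree at most $s_0$, viewed as a function of $\omega$. By (C3), the remainder has variance at most $C\mathcal I\sum_{s>s_0}c_s^2$.

The negative log density of $\omega$ given $y$ has Hessian $I+\Gamma^\top W\Gamma$, where $W$ is diagonal with entries $W_i=\mathrm{Var}(y_i\mid\eta_i)$. Put
$$\mathcal M=\Gamma^\top V^{-1}\Gamma,\qquad a=(I-\mathcal M)\nabla p,\qquad e=\Gamma a.$$
Then $\nabla p=a+\Gamma^\top e$. Completing the square in each term gives
$$\nabla p^\top(I+\Gamma^\top W\Gamma)^{-1}\nabla p=\sup_x\Big\{2a^\top x+2e^\top\Gamma x-\|x\|^2-\sum_iW_i(\Gamma x)_i^2\Big\}\le\|a\|^2+\sum_i\frac{e_i^2}{W_i}.$$

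By (C2), $\|W_i^{-1}\|_2\le C$. Each $e_i$ is a polynomial of degree less than $s_0$. The Brascamp–Lieb inequality, Cauchy–Schwarz and hypercontractivity therefore give
$$E_0\mathrm{Var}(p\mid y)\le C_{s_0}E_0(\|a\|^2+\|e\|^2)=C_{s_0}E_0\{\nabla p^\top(I-\mathcal M)\nabla p\}.$$

Let $T_s$ be the sum of the $s$th tensor powers of the first $q$ coordinate vectors. The last expectation equals
$$\sum_{s\le s_0}s\,c_s^2\big\langle T_s,\{(\Pi-\mathcal M)\otimes\Pi^{\otimes(s-1)}\}T_s\big\rangle.$$
Since $0\le\mathcal M\le\Pi$, this is at most
$$\sum_{s\le s_0}s\,c_s^2(\Delta_s^\infty-\Delta_s)\le s_0(\mathcal I^\infty-\mathcal I)=o(\mathcal I).$$
Letting $s_0\to\infty$ proves (S10). ∎

We now verify the two sufficient conditions stated after the theorem. Under the eigenvalue condition, $\mathcal M\ge\{1-o(1)\}\Pi$. So $\Delta_s\ge\{1-o(1)\}\Delta_s^\infty$ for each $s$, and (C3) controls the tail of the series.

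Under the trace condition, $M\le M^\infty\le I$. For either matrix, the squared off-diagonal entries sum to at most $\mathrm{tr}(I-M)=o(q)$. Hence $\Delta_s/q\to1$ for each $s\ge3$, while $\sum_{j,k}|M_{jk}|^s\le q$. The same holds for $M^\infty$, and the claims follow by dominated convergence.

### S3.2 Proof of Theorem 5

Let $\nu(\eta_i)=P(y_i\ge1\mid\eta_i)$. For both families, $\nu'$ is positive and all derivatives of $\nu$ are bounded. Put $D=\sum_{i,j}z_{ij}^4$. Induction on $|J|$ shows that $E_0\mathcal A_J=0$ for $J\ne\emptyset$, and that $\partial_i\mathcal A_J=1\{i\in J\}\mathcal A_{J\setminus\{i\}}$.

*Step 1: variances.* We first show that the laws $F_t$ satisfy a Poincaré inequality with a common constant. The components $N(\theta,\tau^2)$ of $F$ have bounded chi-squared divergences from one another. So the between-component variance of a function is at most $C$ times its mean within-component variance, and $F$ satisfies the inequality. For $F_t$, the between-component term is
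$$t(1-t)(E_F\chi-E_\Phi\chi)^2\le C(1-t)\mathrm{Var}_\Phi(\chi),$$
which gives the claim.

Let $p$ be a multilinear polynomial. Then $E\{p(\tilde y)\mid\eta\}=p\{\nu(\eta)\}$, and the same holds for its partial derivatives. Apply the Efron–Stein inequality given $\eta$. Then apply the Poincaré inequality for $\omega$, the bound on $\|\Gamma\|_{\rm op}$, and Jensen's inequality. This gives
$$\mathrm{Var}_t\{p(\tilde y)\}\le C\sum_iE_t\{\partial_ip(\tilde y)\}^2.\tag{S11}$$

*Step 2: repeated indices.* For $s\in\{r,r+1\}$, let $T_j^{(s)}$ be the part of $z_j^{\otimes s}$ on index tuples with a repetition. Then
$$\Big\|\sum_jT_j^{(s)}\Big\|^2\le\binom s2\sum_i\Big\|\sum_jz_{ij}^2z_j^{\otimes(s-2)}\Big\|^2\le\binom s2\|Z\|_{\rm op}^{2(s-2)}D\le CD.\tag{S12}$$
Similarly, $\sum_j\|T_j^{(s)}\|^2\le CD$.

*Step 3: means.* Let $H_t=(1-t)H_0+tH$. The signed measure $K(x)dx-(\kappa/r!)H_t$ has total mass zero. One more integration by parts in (S3) gives
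$$\int\chi\,d(H-H_0)=\frac\kappa{r!}\int\chi^{(r)}dH_t+\int\chi^{(r+1)}K_t\,dx.$$
Here $K_t(x)$ is the mass of $(x,\infty)$ under that signed measure. As in Section S1.2, $|K_t|\le C\phi_0$. Define $w_j$ as before with $K_t$ in place of $K$. Then
$$\frac d{dt}E_t\psi=\frac\kappa{r!}E_t\Big\langle\sum_jz_j^{\otimes r},\nabla^rG\Big\rangle+E_t\Big\langle\sum_jw_jz_j^{\otimes(r+1)},\nabla^{r+1}G\Big\rangle.$$

Take $\psi=\sum_{|J|=k}d_J\mathcal A_J$ with $1\le k\le r$. Derivatives of $G$ in more than $k$ distinct coordinates vanish. Lemma 1 and Step 2 bound the contribution of tuples with a repetition, since $\|\cdot\|_V\le\|\cdot\|$. Therefore
$$\Big|\frac d{dt}E_t\psi-1\{k=r\}\,\kappa\sum_{|J|=r}d_JT_J\,E_t\prod_{i\in J}\nu'(\eta_i)\Big|\le C(1-t)^{-3/4}D^{1/2}\,\mathrm{sd}_t(\psi).\tag{S13}$$

*Step 4: conclusion.* Let $a_k$ be the supremum of $(E_t\psi^2)^{1/2}$ over $t\le\epsilon$ and over such $\psi$ with $\sum_Jd_J^2=1$. Set $a_0=1$. By (S11), $\mathrm{sd}_t(\psi)\le Ca_{k-1}$. For $k<r$, integrating (S13) from $E_0\psi=0$ gives
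$$a_k\le C(1+\epsilon D^{1/2})a_{k-1}.$$
Since $\epsilon^2D=O(1)$, we obtain $a_{r-1}=O(1)$.

Put $\varsigma^2=\sum_{|J|=r}T_J^2$. Because $V\ge I$, (S12) gives $r!\,\varsigma^2\ge\Delta_r-CD$. Hence $\epsilon\varsigma\to\infty$.

The statistic $U/\varsigma$ has bounded variance under every $P_t$ with $t\le\epsilon$, and mean zero under $P_0$. By (C2), $E_t\prod_{i\in J}\nu'(\eta_i)\ge c$. So (S13) gives $|E_\epsilon U|/\varsigma\ge c\,\epsilon\varsigma-C\to\infty$. Chebyshev's inequality completes the proof. ∎

### S3.3 Proof of Corollary 3

Condition (C2) holds because the $\xi_{ij}$ are bounded. An $N\times q$ matrix with independent, bounded, centred entries has operator norm at most $C(\sqrt N+\sqrt q)$ with probability tending to one (Vershynin, 2018, Section 4.4). On that event $cZ^\top Z\le M\le Z^\top Z$, so
$$\Delta_r\asymp\sum_{j,k}\langle z_j,z_k\rangle^r .$$

Put $\mu=N^r/q^{r-1}$. Boundedness of the entries gives $\sum_j\|z_j\|^{2r}\le C\mu$. Jensen's inequality and the law of large numbers give $\sum_j\|z_j\|^{2r}\ge c\mu$ with probability tending to one. By Hoeffding's inequality and $r\ge3$,
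$$E\sum_{j\ne k}|\langle z_j,z_k\rangle|^r\le Cq^{2-r}N^{r/2}\le C\mu^{1/2}.$$

If $\mu\to0$, then $\Delta_r+\sum_jM_{jj}^r\to0$ in probability, and Theorem 1 gives (a). If $\mu\to\infty$, then $\Delta_r\to\infty$ in probability. For normal responses, (b) follows from Theorem 2(a) and Chebyshev's inequality. For Bernoulli and Poisson responses it follows from Theorem 5, since $\sum_{i,j}z_{ij}^4\le CN/q\le C$. ∎
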